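# The Worst-Case Horizon Exponent of Distributed Learning in Time-Homogeneous Dec-POMDPs Is Θ(n|S|)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized partially observable Markov decision processes (Dec-POMDPs) describe teams whose members act on private observations. Existing guarantees for learning general Dec-POMDPs without communication grow exponentially with the horizon $T$. We determine the worst-case dependence on $T$, up to a constant factor in the exponent, for time-homogeneous models of fixed size with bounded shared rewards. In every such model with $|S|$ hidden states, $n$ agents can learn a near-optimal joint policy from $O(T^{(n+1)(4|S|+2)})$ episodes without communicating. Our main result is that the product $n|S|$ is necessary. If $n\ge2$ and the numbers of states, actions and observations exceed absolute constants, then for large $T$ every learner without communication needs $T^{cn|S|}$ episodes on some model, where $c>0$ is absolute. Centralized training needs only $O(T^{4|S|+2})$ episodes. All results concern samples, not computation.

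## 1. INTRODUCTION

Dec-POMDPs [4] are the standard model of cooperation under private information. When the model is unknown, the team has to learn from experience. It may pool that experience during training [13], or each agent may learn from its own actions, its own observations and the shared reward.

Banerjee, Lyle, Kraemer and Yellamraju [3] analyzed the second option. In their algorithm MCQ-ALT, agents learn best responses in turn, at a cost of $O(T^3|A|^T|\Omega|^{3T-1})$ episodes each, and may end at a local optimum. Later work prunes the experience tree [2]. The authors of [3] attribute part of the exponential growth to the histories of the unseen partner, and regard this as what separates Dec-POMDPs from POMDPs. An upper bound for one algorithm leaves two questions open. For a model of a given size, how must the cost of distributed learning grow with the horizon? Does it really grow faster because the agents cannot see each other's experience?

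The subsequent theory does not answer these questions. General trajectory-based methods are exponential in $T$ [11]. The exponential lower bounds for POMDPs use a state space that grows with $T$, or dynamics that change at every step [14, 9], whereas the model in [3] has a single set of parameters for all steps. Polynomial and quasi-polynomial guarantees assume informative observations [9, 16, 8]. Their multi-agent versions also use pooled data [17], shared information [18], or decoupled dynamics with equilibrium as the goal [10]. For fully observed time-homogeneous MDPs with normalized returns, the number of episodes need not grow with the horizon at all [15].

In this paper we answer both questions for time-homogeneous models with rewards in $[0,1]$. Fix $n$, $|S|$, $|A|$ and $|\Omega|$, and let $T$ grow. The worst-case number of episodes needed to approach the *global* optimum is

$$T^{\Theta(n|S|)}\ \text{ without communication},\qquad T^{O(|S|)}\ \text{ with centralized training}.$$

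The upper bounds make no assumption about observability or reachability. The lower bound holds for $n\ge2$, $|A|\ge36$, $|\Omega|\ge8$ and $|S|$ above an absolute constant, even with error tolerance $T/4$. The two settings therefore have different polynomial degrees once $n$ exceeds an absolute constant, and the ratio of the degrees grows at least linearly with $n$.

Some polynomial bound can be obtained by discretizing the parameters and evaluating an optimal policy of each resulting model, as Wang et al. [20] do for MDPs. Its degree is proportional to the number of parameters, which is exponential in $n$. Our upper bound instead shows that the rewards in the first $2(n+1)|S|$ steps determine all long-horizon values, with polynomial loss of precision. This is a quantitative, multi-agent form of the classical fact that probabilistic automata that agree on short words are equivalent [19]. The proof uses a discounted seminorm similar to that of Balle, Gourdeau and Panangaden [1].

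For the lower bound, a small environment forces pairs of agents to store secret shares for it, and uses this storage to run precise hidden clocks. A chain of further agents delays all useful feedback. The use of two isolated parties as memory for a finite automaton is due to Feige and Shamir [7], and our timing checks resemble the odd cycle game [6].

## 2. DECENTRALIZED POMDP

A time-homogeneous Dec-POMDP consists of the following.

- A team of $n$ agents, each with a finite action set $A$ and a finite observation set $\Omega$.
- A finite set $S$ of hidden states, with initial distribution $b_0$.
- Transition probabilities $P(s'|s,\vec a)$ and observation probabilities $O(\vec\omega|s',\vec a)$, for $\vec a\in A^n$ and $\vec\omega\in\Omega^n$.
- A shared reward $R(s,\vec a)\in[0,1]$.

An individual policy chooses actions from the agent's own earlier actions and observations. The value $V(\pi)$ of a joint policy $\pi=(\pi_1,\dots,\pi_n)$ is its expected total reward over $T$ steps. The maximum $V^*$ is attained by a deterministic joint policy.

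A *local history of length $t$* is a sequence $(a_1,\omega_1,\dots,\omega_{t-1},a_t)$. As in the sequence form [12], we identify a deterministic individual policy with the indicator function of the local histories that follow it. Define the matrices and column vectors

$$M_{\vec a,\vec\omega}(s,s')=P(s'|s,\vec a)\,O(\vec\omega|s',\vec a),\qquad r_{\vec a}(s)=R(s,\vec a).$$

The expected reward at step $t$ is then

$$\rho_t(\pi)=\sum_{h_1,\dots,h_n}\ \prod_{i=1}^n\pi_i(h_i)\cdot b_0M_{\vec a_1,\vec\omega_1}\cdots M_{\vec a_{t-1},\vec\omega_{t-1}}r_{\vec a_t},\tag{1}$$

where the local histories $h_i$ have length $t$ and together specify the joint actions and observations. This expression is linear in each $\pi_i$.

## 3. REINFORCEMENT LEARNING

The agents know $n,|S|,A,\Omega,T$ and their own indices. They may agree on a protocol in advance, share a random seed, and use unlimited computation. They then play a fixed number of episodes, each of length $T$ and starting from $b_0$.

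In a *distributed* learner, each agent sees only its own actions, its own observations and the rewards, and finally outputs its own policy. A *centralized* learner sees all actions, observations and rewards, but not the states, and outputs a joint policy.

**Definition 1.** *A learner is $(\alpha,\delta)$-correct if, on every Dec-POMDP of the given size, its output satisfies $V(\pi)\ge V^*-\alpha$ with probability at least $1-\delta$.*

Throughout, $0<\alpha\le T$ and $0<\delta<1$. Constant factors may depend on $n,|S|,|A|,|\Omega|$. Constants in exponents are absolute.

We first note why a general best response routine cannot give a polynomial bound. The partner's policy can hold the usual combination lock [14], even when the model is too small to hold it.

**Proposition 1.** *There is a two-agent Dec-POMDP with three states, three actions and one observation such that, for $T\ge4$, learning a $T/4$-best response to an arbitrary unknown partner with probability $3/4$ takes at least $\frac38\,2^{\lfloor T/2\rfloor-1}-1$ episodes.*

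Proof: The actions are $0$, $1$ and *stop*. In the initial state, if the partner plays *stop*, the system moves to an absorbing state with reward 1. Otherwise it stays put if the two actions agree, and moves to an absorbing state with reward 0 if they differ. The initial state has reward 0.

Let the partner play a secret uniform string of $j=\lfloor T/2\rfloor-1$ bits and then *stop*. Matching the string earns at least $T/2$, so a $T/4$-best response matches it with probability at least $1/2$. Count one execution of the output as an extra episode. All feedback is zero until the first match, so $N$ training episodes and this execution contain a match with probability at most $(N+1)2^{-j}$. This must be at least $3/8$. □

## 4. RL FOR DEC-POMDPS

Our learner does not compute best responses. The agents run a fixed list of short experiments and keep only the rewards. Since they all hold the same data, they can coordinate by performing the same deterministic computation, as in [5].

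Fix a default action $0\in A$.

**Definition 2.** *For a local history $h=(a_1,\omega_1,\dots,\omega_{j-1},a_j)$, the probe $[h]$ is the following policy. It plays $a_1,\dots,a_{j-1}$ whatever it observes. At step $j$ it plays $a_j$ if it has observed $\omega_1,\dots,\omega_{j-1}$, and $0$ otherwise. Afterwards it plays $0$. The probe $[\emptyset]$, of length zero, always plays $0$.*

Set

$$m=2|S|,\qquad q=|\Omega|^n,\qquad \ell=(n+1)m,\qquad \Phi=T^{n+1}(1500q^2T)^{\ell}.\tag{2}$$

Let $\mathcal P$ be the set of joint policies whose components are probes of length at most $\min(\ell,T)$. Then $|\mathcal P|\le(2|A||\Omega|)^{n\ell}$, whatever the horizon. The *table* of a model lists $\rho_t(\pi)$ for $\pi\in\mathcal P$ and $t\le\min(\ell,T)$. We compare tables in the max norm.

### 4.1 The Algorithm: PROBE-AND-FIT

Let

$$\eta_0=\frac{\alpha}{6\Phi},\qquad N=\left\lceil\frac{\ln(2\ell|\mathcal P|/\delta)}{2\eta_0^2}\right\rceil.\tag{3}$$

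The agents agree on a finite ordered set $\mathcal G$ of models of the given size, such that the table of every model of that size is within $\eta_0$ of the table of some member. A sufficiently fine grid of parameter values has this property.

**Algorithm 1** PROBE-AND-FIT (agent $i$)

1. For each $\pi\in\mathcal P$, in the agreed order, play $\pi_i$ for $N$ episodes.
2. Form the empirical table from the average rewards.
3. Select the first model in $\mathcal G$ whose table is nearest to the empirical table.
4. Find the lexicographically first optimal deterministic joint policy of that model for horizon $T$.
5. Return its $i$-th component.

The selected model need not have parameters close to the true ones. We show only that it predicts all values correctly.

## 5. ANALYSIS

We first prove a general bound that passes from short matrix products to long ones, and then use it to justify the choice of $N$.

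### 5.1 The Basic Extrapolation Bound

Let $m\ge2$. Consider finitely many nonnegative $m\times m$ matrices $M_{a,o}$, where $o$ takes at most $q$ values and $\sum_oM_{a,o}$ is row-stochastic for each $a$. For a word $w$ of pairs $(a,o)$, possibly empty, let $M_w$ be the corresponding product. For a seminorm $\nu$ on row vectors, define the seminorm

$$(\Gamma\nu)(v)=\max_a\sum_o\nu(vM_{a,o}).$$

**Lemma 2.** *For every seminorm $\nu$, vector $v$, integer $T\ge1$ and $0\le t\le T$,*

$$(\Gamma^t\nu)(v)\le(500qT)^m\,\eta,\qquad\text{where }\ \eta=\max_{|w|<m}\nu(vM_w).$$

Proof: For $0<\gamma<1$, let $W_0^\gamma=0$ and $W_{r+1}^\gamma=\nu+\gamma\Gamma W_r^\gamma$. The seminorm $\nu$ is at most a multiple of $\|\cdot\|_1$, and $\Gamma\|\cdot\|_1\le\|\cdot\|_1$. Hence $W_r^\gamma$ increases to a finite seminorm $W^\gamma$ with $W^\gamma=\nu+\gamma\Gamma W^\gamma$.

A *plan* chooses each $a$ from the earlier values of $o$. Given a plan, let $c_t\ge0$ be the sum of $\nu(vM_w)$ over the words of length $t$ that follow it. By dynamic programming, $(\Gamma^t\nu)(v)$, $W_r^\gamma(v)$ and $W^\gamma(v)$ are the maxima over plans of $c_t$, $\sum_{t<r}\gamma^tc_t$ and $\sum_{t\ge0}\gamma^tc_t$, respectively.

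We claim that for every integer $r\ge1$,

$$W^\gamma(v)>(24qr)^m\eta\quad\Longrightarrow\quad W_r^\gamma(v)\le\tfrac12W^\gamma(v).\tag{4}$$

Assume the premise. Write $\|\cdot\|=W^\gamma$, $B_{a,o}=\gamma M_{a,o}$ and $\epsilon=1/(8qr)$. Note that $\sum_o\|uB_{a,o}\|\le\|u\|$ for all $u$ and $a$. We build nested subspaces $U_j$ of dimension $j$ such that

$$\nu(uB_w)\le\kappa_j\|u\|\quad\text{for }u\in U_j,\ |w|\le m-j,\qquad\text{where }\kappa_j=(3/\epsilon)^{j-1}\eta/\|v\|.$$

Take $U_1=\mathbb Rv$. Suppose that for some $u\in U_j$, a vector $z=uB_{a,o}$ has distance more than $\epsilon\|u\|$ from $U_j$. Then $j<m$ and $\|u\|>0$, so we may assume $\|u\|=1$. Put $U_{j+1}=U_j+\mathbb Rz$. If $y=u'+\beta z$ with $u'\in U_j$, then $|\beta|\le\|y\|/\epsilon$ and $\|u'\|\le\|y\|+|\beta|$. Thus for $|w|\le m-j-1$,

$$\nu(yB_w)\le\kappa_j(\|u'\|+|\beta|)\le\kappa_{j+1}\|y\|.$$

The construction stops at a subspace $U\ni v$ with two properties. First, $\nu\le\kappa_m\|\cdot\|$ on $U$, and the premise gives $\kappa_m<1/(24r)$. Second, for each $u\in U$ and each $(a,o)$ there is $u_{a,o}\in U$ with $\|uB_{a,o}-u_{a,o}\|\le\epsilon\|u\|$.

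Let $\xi_j=j(\kappa_m+2q\epsilon)$, which is less than $1/2$ for $j\le r$. We show by induction on $j\le r$ that $W_j^\gamma\le\xi_j\|\cdot\|$ on $U$. This is trivial for $j=0$. Since $W_j^\gamma\le\|\cdot\|$ everywhere, for $u\in U$ we have

$$\begin{aligned}W_{j+1}^\gamma(u)&\le\kappa_m\|u\|+\max_a\sum_o\big(W_j^\gamma(u_{a,o})+\epsilon\|u\|\big)\\&\le\kappa_m\|u\|+\max_a\sum_o\big(\xi_j\|uB_{a,o}\|+2\epsilon\|u\|\big)\ \le\ \xi_{j+1}\|u\|.\end{aligned}$$

Taking $j=r$ and $u=v$ proves (4).

Now let $r_i=2^iT$, $\gamma_0=e^{-2(m+1)/T}$ and $\gamma_{i+1}=2^{(m+1)/r_i}\gamma_i$. The $\gamma_i$ increase to $\gamma_\infty=(2/e)^{2(m+1)/T}<1$. Suppose that $W^{\gamma_i}(v)>(24qr_i)^m\eta$. By (4), an optimal plan for $\gamma_i$ collects at least half of its sum at times $t\ge r_i$. Evaluating that plan at $\gamma_{i+1}$ gives

$$W^{\gamma_{i+1}}(v)\ge2^mW^{\gamma_i}(v)>(24qr_{i+1})^m\eta.$$

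If the supposition held for $i=0$, then $W^{\gamma_i}(v)$ would tend to infinity, although it is bounded by $W^{\gamma_\infty}(v)$. So it fails for $i=0$, and

$$(\Gamma^t\nu)(v)\le\gamma_0^{-T}W^{\gamma_0}(v)\le e^{2m+2}(24qT)^m\eta\le(500qT)^m\eta.\qquad\square$$

### 5.2 Derivation of N

Lemma 2 cannot be applied directly, because no agent sees the joint observations. We therefore split the value of a policy into terms that can be shortened while remaining measurable through rewards alone.

**Lemma 3.** *If two models with $|S|$ states have tables within $\eta$ of each other, then their values differ by at most $\Phi\eta$ for every deterministic joint policy.*

Proof: Place the matrices of the two models in block diagonal form, stack their reward vectors, and let $v_0=(b_0,-b_0')\in\mathbb R^m$. With these objects, (1) gives the difference $\Delta_t(\pi)$ between the two expected rewards at step $t$. Fix $t\le T$ and $\pi$.

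*Decomposition.* For a nonempty local history $h$, let $h^0$ be $h$ with its last action replaced by $0$, and let $\partial h=[h]-[h^0]$. Let $\partial\emptyset=[\emptyset]$. Let $\pi_i^{(j)}$ follow $\pi_i$ for $j$ steps and then play $0$. For $1\le j\le t$, as functions on local histories of length $t$,

$$\pi_i^{(j)}-\pi_i^{(j-1)}=\sum_h\partial h,$$

where $h$ ranges over the histories of length $j$ that follow $\pi_i$. Telescoping and using linearity,

$$\Delta_t(\pi)=\sum_{j_1,\dots,j_n=0}^{t}\ \sum_{h_1,\dots,h_n}\Delta_t(\partial h_1,\dots,\partial h_n),\tag{5}$$

where $h_i$ has length $j_i$ and follows $\pi_i$.

Fix $j_1,\dots,j_n$. Call agent $i$ *recording* before step $j_i$, *signalling* at step $j_i$, and *idle* afterwards. By (1), each term of the inner sum is a product $v_0G_1\cdots G_t$. For $s<t$, the matrix $G_s$ is the signed sum of matrices $M_{\vec a,\vec\omega}$ formed as follows.

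- A recording agent has the action and observation specified by $h_i$.
- A signalling agent has the action specified by $h_i$ with sign $+$, or action $0$ with sign $-$. Its observation is summed out.
- An idle agent has action $0$, and its observation is summed out.

The column $G_t$ is the analogous signed sum of vectors $r_{\vec a}$.

Let $(\Gamma_s\nu)(v)=\max\sum\nu(vG_s)$, where the maximum is over the actions specified at step $s$ and the sum is over the recorded observations. Let $\nu_t(v)=\max|vG_t|$, with the maximum over the actions specified at step $t$. Along histories that follow $\pi$, the actions specified at each step are determined by the observations recorded earlier. So the absolute value of the inner sum in (5) is at most

$$(\Gamma_1\cdots\Gamma_{t-1}\nu_t)(v_0).\tag{6}$$

*Shortening.* Call a step *special* if it is step $t$ or if some agent is signalling. There are at most $n+1$ special steps, each preceded by a possibly empty run of other steps. Within a run the set of recording agents is constant, so all its steps have the same operator $\Gamma$, which is of the kind in Section 5.1. For a run of length $u\ge m$ and any seminorm $\nu$, Lemma 2 gives

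$$\Gamma^u\nu\le(500qT)^m\sum_{u'<m}\Gamma^{u'}\nu.$$

Every $\Gamma_s$ is monotone, subadditive and positively homogeneous in $\nu$. We may therefore substitute this bound for each run of length at least $m$. It follows that (6) is at most $(m(500qT)^m)^{n+1}$ times the largest of the expressions obtained by shortening those runs to fewer than $m$ steps.

A shortened expression has $t'\le\min(\ell,T)$ steps. In it, each agent is still either idle throughout, or records, signals once and is then idle. So each of its matrix products equals $\Delta_{t'}(\partial h_1',\dots,\partial h_n')$ for some histories of length at most $t'$. This is a signed sum of at most $2^n$ differences of table entries. The shortened expression is therefore at most $q^\ell2^n\eta$.

Summing over $j_1,\dots,j_n$ and $t$, the values differ by at most

$$T(T+1)^n\big(m(500qT)^m\big)^{n+1}q^\ell2^n\eta\le(4mT)^{n+1}(500q^2T)^\ell\eta\le\Phi\eta,$$

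where the last step uses $4m\le3^m$. □

**Theorem 4.** *PROBE-AND-FIT is an $(\alpha,\delta)$-correct distributed learner. It uses $O\big(T^{(n+1)(4|S|+2)}\alpha^{-2}\ln(2/\delta)\big)$ episodes.*

Proof: By Hoeffding's inequality and (3), the empirical table is within $\eta_0$ of the true table with probability at least $1-\delta$. In that case some member of $\mathcal G$ is within $2\eta_0$ of the empirical table, so the selected model is within $3\eta_0$ of the true table. By Lemma 3, it gives the value of every deterministic joint policy to within $3\Phi\eta_0=\alpha/2$. Its optimal policy is thus $\alpha$-optimal, and all agents compute the same one. The number of episodes is $|\mathcal P|N$, which has the stated order by (2) and (3). □

With pooled data, a single application of Lemma 2 is enough.

**Theorem 5.** *For $T\ge2|S|$, there is an $(\alpha,\delta)$-correct centralized learner that uses $O\big(T^{4|S|+2}\alpha^{-2}\ln(2/\delta)\big)$ episodes.*

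Proof: Consider the numbers $b_0M_wr_{\vec a}$, where $w$ is a word of fewer than $m$ joint action-observation pairs. To sample one of them, play the actions of $w$ and then $\vec a$, and multiply the last reward by the indicator that the observations of $w$ occurred.

Suppose two models agree on all these numbers to within $\eta$. Combine the models as in Lemma 3, and let $\nu(v)=\max_{\vec a}|vr_{\vec a}|$. Lemma 2, applied to the matrices $M_{\vec a,\vec\omega}$, gives

$$|\Delta_t(\pi)|\le(\Gamma^{t-1}\nu)(v_0)\le(500qT)^m\eta.$$

The proof of Theorem 4 now applies, with these numbers as the table and $T(500qT)^m$ in place of $\Phi$. □

## 6. LOWER BOUND

**Theorem 6.** *There are absolute constants $c,c_0>0$ with the following property. Fix $n\ge2$, $|S|\ge c_0$, $|A|\ge36$ and $|\Omega|\ge8$. For all sufficiently large $T$, every $(T/4,1/4)$-correct distributed learner uses at least $T^{cn|S|}$ episodes.*

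The hard models have $d$ stages, with $d$ proportional to $|S|$. Each stage has $g$ unknown parameters, with $g$ proportional to $n$. The reward looks like a fair coin to the agents who need these parameters, unless the team passes through every stage $g$ times without a fault. For each stage, this requires either guessing all $g$ parameters accurately or having all $g$ visits end unusually early.

### 6.1 The Environment

Fix $g,d\ge1$, and let $k=\lfloor T^{1/128}\rfloor$ and $D=k^{48}$. We take $k$ large compared with $g$ and $d$. The only unknown is $\theta=(\theta_{j,i})\in[0,1]^{d\times g}$.

**Agents.** There are $g$ pairs $(\mathsf X_i,\mathsf Y_i)$ and $g$ relays $\mathsf Z_1,\dots,\mathsf Z_g$, where $\mathsf Z_g$ is the same agent as $\mathsf Y_1$. This makes $3g-1$ agents.

An action consists of a *first tap* and a *second tap* in $\mathbb Z_3$, a binary *flag*, and a *free bit*, giving 36 actions. The free bit of $\mathsf X_i$ says whether its *gate* is open. The eight observations are the three *symbols* of $\mathbb Z_3$ and the signals ping, reset, advance$_0$, advance$_1$ and closed.

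**Schedule.** An episode consists of *rounds*, whose steps are numbered from 1. Each round independently draws geometric variables $p,\lambda\ge1$ with means $D$ and $k^{76}$, and chooses one of four tests uniformly. Steps $1,\dots,p-1$ are *live*, and steps $p,\dots,p+\lambda-1$ form the test.

The *stage* starts at 1. After each round it advances cyclically in $\{1,\dots,d\}$ with probability $k^{-51}$. An advance out of stage $d$ ends a *lap*. At the end of each lap the episode *closes* with probability $k^{-1/2}$.

After the last step of a round, every agent observes reset, advance or closed, as appropriate, in place of the observation described below. The schedule is independent of all actions.

**Live steps.** Pair $i$ *fires* at live step $t$ if at least one of the following holds:

- $t=1$;
- the first tap of $\mathsf Y_i$ minus that of $\mathsf X_i$ equals 1;
- the second tap of $\mathsf Y_i$ minus that of $\mathsf X_i$ equals 2.

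In stage $j$, the environment independently draws a uniform symbol $x_{i,t}$ and a coin $\chi_{i,t}\sim\mathrm{Bernoulli}(\theta_{j,i})$ for each pair. Agent $\mathsf X_i$ observes $x_{i,t}$. Agent $\mathsf Y_i$ observes $y_{i,t}=x_{i,t}+1+\chi_{i,t}$ if the pair fires, and $y_{i,t}=x_{i,t}$ otherwise.

A *fault* occurs if a pair fires while its gate is shut. In addition, a live step at which any gate is open causes a fault with probability $k^{-89}$. Faults are not announced, and affect only the payoff defined below.

**Tests.** An agent that is *pinged at step $s$* observes ping after step $s$ and after all later steps of the round. Its *reply time* is the first step later than $s$ at which it raises its flag. Unless stated otherwise, members of pairs observe independent uniform symbols during a test.

- *Timing tests, one for each $\sigma\in\{0,1\}$.* Agent $\mathsf X_1$ is pinged at step $p$ and $\mathsf Y_1$ at step $p+\sigma$. The reply time of $\mathsf Y_1$ must equal that of $\mathsf X_1$ plus $\sigma$.
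- *Echo test of the $\mathsf X$ agents.* Agent $\mathsf Y_1$ is pinged at step $p$. After that step, all $\mathsf X_i$ observe the same uniform symbol $z$. Every $\mathsf X_i$ must play first tap $z$ at the reply time of $\mathsf Y_1$, and second tap $z$ one step later.
- *Echo test of the $\mathsf Y$ agents.* The same, with $\mathsf X$ and $\mathsf Y$ exchanged.

A fault occurs unless the requirement has been met by the end of the round.

**Relays and payoff.** The initial state contains a uniform bit $b$. Inside rounds, $\mathsf Z_1,\dots,\mathsf Z_{g-1}$ observe a constant. At the end of a lap, the subscript of advance shows $b$ to $\mathsf Z_1$, and shows the latest free bit of $\mathsf Z_i$ to $\mathsf Z_{i+1}$. All other subscripts are 0.

When the episode closes, a binary *payoff* is determined. If any fault has occurred, it is a fresh fair coin. Otherwise it is 1 exactly when the latest free bit of $\mathsf Z_g$ equals $b$. Rewards are 0 until closing. The system then enters an absorbing state whose reward is the payoff, and all agents keep observing closed.

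**Size.** Geometric durations need no counters. Firings, gates and taps are read directly from the joint action, so nothing is stored for individual pairs. The state holds the stage, $b$, a fault bit, the kind of step just played, the test type, $z$, and a bounded record of the progress of the test. This suffices to generate the observations from the new state and the joint action. Hence the construction is a time-homogeneous Dec-POMDP with at most $c_0d$ states, for an absolute constant $c_0$.

### 6.2 An Informed Policy

**Lemma 7.** *Uniformly in $\theta$, $V^*\ge(1-o(1))T$.*

Proof: Let $L=k^{24}$. At step $t$ of a round, each member of a pair plays as its two taps the symbols it observed after steps $t-L$ and $t-L-1$, using 0 when there is no such symbol. An agent pinged at step $s$ replies at step $s+L$. A test then fails only if $\lambda\le L+1$, which has probability $O(k^{-52})$.

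During the live steps, pair $i$ fires exactly at the times

$$e_0=1,\qquad e_{u+1}=e_u+L+\chi_{i,e_u}.\tag{7}$$

In stage $j$, the time $e_u$ is distributed as $1+uL+\mathrm{Bin}(u,\theta_{j,i})$. Let $\mathsf X_i$ open its gate at the steps within $k\sqrt u$ of $1+u(L+\theta_{j,i})$, for each $u\ge0$. By Hoeffding's inequality, the probability that some firing in a round meets a shut gate is at most $2gDe^{-2k^2}$.

Only windows with $u\le2p/L$ meet the live steps. The expected number of live steps with an open gate is therefore $O(k(D/L)^{3/2})=O(k^{37})$. In all, a round has a fault with probability $O(k^{-52})$.

The expected number of rounds before closing is $dk^{51.5}$, so with probability $1-o(1)$ no fault occurs. The expected closing time is $O(k^{127.5})=o(T)$. Let each relay repeat the bit it was shown at the end of the previous lap. Then $\mathsf Z_g$ plays $b$ from lap $g+1$ onwards, and the episode closes earlier with probability at most $gk^{-1/2}$. □

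### 6.3 What One Round Requires

Fix a distributed learner, and put all its randomness into the seed. For the analysis we extend an episode indefinitely, by suppressing closing and letting the agents play a fixed action after step $T$. The actual episode agrees with this extension until it closes or reaches step $T$.

Call a round *risky* if the conditional probability of a fault in it exceeds $k^{-49}$, given $\theta$, the seed and everything that happened before the round, including earlier episodes.

**Lemma 8.** *At the start of each round there are sets $\Lambda_1,\dots,\Lambda_g\subseteq[0,1]$, each of measure at most $1/k$, that are determined by the seed and the past experience of the $\mathsf X$ agents. If the round is in stage $j$ and is not risky, then $\theta_{j,i}\in\Lambda_i$ for every $i$.*

Proof: Condition on $\theta$, the seed and the past. Each agent's actions in the round are now a function of its own observations in the round. Let $f$ be the probability of a fault in the round, and suppose that $f\le k^{-49}$.

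*The tests force a fixed delay.* Consider a *reference run* in which every step is live. For each $s$ and each member of a pair, the symbols that this agent observes from step $s$ onwards are independent, uniform, and independent of everything in the first $s-1$ steps. For $\mathsf Y_i$ this holds because each $x_{i,t}$ is a fresh uniform mask.

Let $\tau_X(s)$ be the reply time that $\mathsf X_1$ would have if it saw its first $s-1$ reference symbols and were then pinged at step $s$, with the round never ending. It may be infinite. Define $\tau_Y(s)$ likewise for $\mathsf Y_1$. Call the reference run *clean* if the following $2+2g$ conditions hold for every $s\le D$.

1. $\tau_Y(s)=\tau_X(s)<\infty$.
2. $\tau_Y(s+1)=\tau_X(s)+1<\infty$.
3. For each $i$: $\tau_Y(s)$ is finite, and $\mathsf X_i$ plays $x_{i,s}$ as its first tap at step $\tau_Y(s)$ and as its second tap one step later.
4. For each $i$: $\tau_X(s)$ is finite, and $\mathsf Y_i$ plays $y_{i,s}$ as its first tap at step $\tau_X(s)$ and as its second tap one step later.

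Each condition involves only the first $s-1$ steps and the later symbols of at most one agent. These have the same joint law in the reference run as in the corresponding test with $p=s$, continued indefinitely. A violation in that test causes a fault, whether or not the round ends first.

For $s\le D$, a given test starts at step $s$ with probability

$$\frac1{4D}\Big(1-\frac1D\Big)^{s-1}\ge\frac1{11D}.$$

So for each condition, the probabilities of violating it sum over $s\le D$ to at most $11Df$. Hence

$$\Pr[\text{not clean}]\le11(2+2g)Df\le44g/k\le1/4.\tag{8}$$

Let $L=\tau_X(1)-1\ge1$, which is determined by the seed and the past of $\mathsf X_1$. By (8) it is finite. In a clean run, conditions 1 and 2 give $\tau_X(s)=\tau_Y(s)=s+L$ for all $s\le D$. Conditions 3 and 4 then show, by induction on $u$, that pair $i$ fires at each time $e_u\le D$ given by (7) with this $L$. It may also fire at other times.

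*The delay and the gate use are bounded.* If the timing test with $\sigma=0$ starts at $s\le D$, with $\tau_X(s)=s+L$ and $\lambda\le L$, a fault occurs. Summing over $s$ and using (8),

$$f\ge\tfrac1{22}\Pr[\lambda\le L]\ge\tfrac1{44}\min(1,Lk^{-76}).$$

Let $w_i(t)$ be the probability that $\mathsf X_i$ opens its gate at step $t$ when it observes independent uniform symbols. This is determined by the seed and the past of $\mathsf X_i$. Let $C_i=\sum_{t\le D}w_i(t)$. The first $D$ steps are all live with probability at least $1/4$. Since $Dk^{-89}\le1$, the faults caused by open gates give $f\ge k^{-89}C_i/8$. Therefore

$$L\le44k^{27},\qquad C_i\le8k^{40}.\tag{9}$$

*The gates locate the parameter.* Let $J=\lfloor(D-1)/(L+1)\rfloor$, so that $e_u\le D$ for $u\le J$. In the reference run, the gate of $\mathsf X_i$ is shut at such a time $e_u$ with probability at most $\Pr[\text{not clean}]+4f\le1/2$. The gate depends only on the symbols $x_{i,t}$, while $e_u$ depends only on the coins, which are independent of those symbols. Hence $\theta_{j,i}$ belongs to

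$$\Lambda_i=\Big\{\vartheta\in[0,1]:\ \mathbf E\,w_i\big(1+uL+\mathrm{Bin}(u,\vartheta)\big)\ge\tfrac12\ \text{ for }u=0,\dots,J\Big\}.$$

We use this definition in every round in which (9) holds, risky or not, and set $\Lambda_i=\emptyset$ otherwise. The sets then depend only on the seed and the past of the $\mathsf X$ agents.

It remains to bound their measure. For uniform $\vartheta$, the variable $\mathrm{Bin}(u,\vartheta)$ is uniform on $\{0,\dots,u\}$. Thus

$$\tfrac12(u+1)|\Lambda_i|\le\sum_{s=0}^u w_i(1+uL+s).$$

Sum this over $u\le J$. Each step $t\le D$ appears on the right at most $J/L+1$ times, and $J+1\ge D/(2L)$. With (9) we obtain

$$|\Lambda_i|\le\frac{4C_i(J/L+1)}{(J+1)^2}\le\frac{8C_i}{D}+\frac{16C_iL^2}{D^2}=O(k^{-2}),$$

which is at most $1/k$ for large $k$. □

### 6.4 Proof of Theorem 6

Take $g=\lfloor(n+1)/3\rfloor\ge n/4$ and $d=\lfloor|S|/c_0\rfloor\ge|S|/(2c_0)$. Pad the construction to the required size with agents that have no effect, unreachable states, duplicate actions and unused observations. Draw $\theta$ uniformly. Suppose the learner uses $N'$ episodes, and treat one execution of its output as episode $N'+1$.

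*A process that hides $\theta$.* Define the *null process* by one change: the payoff is a fresh fair coin whenever the episode closes after more than $g$ laps. We claim that in this process, $\theta$ is independent of the record consisting of the seed, the schedules, the symbols of the $\mathsf X$ agents, and the payoffs.

Given $\theta$, the seed and all earlier episodes, the schedule and the symbols of the $\mathsf X$ agents in a new episode have a fixed law. It suffices to show that the payoff is fair given these as well. For closing after more than $g$ laps, this holds by definition.

For earlier closing, fix all randomness of the episode except $b$ and the payoff coin. The relays $\mathsf Z_1,\dots,\mathsf Z_{g-1}$ affect nothing but the next relay's observations. By induction, nothing that $\mathsf Z_i$ observes before the end of lap $i$ depends on $b$. So if the episode closes by the end of lap $g$, neither the occurrence of a fault nor the last free bit of $\mathsf Z_g$ depends on $b$. The payoff is then fair with or without a fault, which proves the claim.

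*Survival is rare.* Fix an episode of the null process and extend it as in Section 6.3. The claim also holds for the record up to and including this extension. Say that the episode *survives* if its first $g$ laps have no fault. The probability that these laps contain at least $k^{50}/2$ risky rounds and no fault is at most

$$(1-k^{-49})^{k^{50}/2}\le e^{-k/2}.$$

Each stage is visited $g$ times in these laps. Call a visit *short* if it has fewer than $k^{50}$ rounds. Visits are short independently, each with probability at most $1/k$. Let $F_j$ be the event that all $g$ visits to stage $j$ are short. The events $F_j$ are independent, and each has probability at most $k^{-g}$.

If $F_j$ fails, consider the first $k^{50}$ rounds of the first visit to stage $j$ that is not short. Let $\Xi_j\subseteq[0,1]^g$ consist of the points that lie in $\Lambda_1\times\dots\times\Lambda_g$ for at least half of these rounds. By Lemma 8 and Markov's inequality, $|\Xi_j|\le2k^{-g}$. If the $g$ laps contain fewer than $k^{50}/2$ risky rounds, then Lemma 8 also gives $(\theta_{j,1},\dots,\theta_{j,g})\in\Xi_j$.

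The events $F_j$ and the sets $\Xi_j$ are determined by the record. Given the record, the rows of $\theta$ are still independent and uniform. Hence

$$\Pr[\text{survival}]\le e^{-k/2}+\mathbf E\prod_{j=1}^d\big(\mathbf 1_{F_j}+2k^{-g}\big)\le e^{-k/2}+(3k^{-g})^d=:\zeta.$$

*Comparison with the true process.* The true and null processes can be coupled to agree unless some episode of the null process survives. This has probability at most $(N'+1)\zeta$. In the null process, the expected return of the last episode is at most $T/2$. So in the true process the output satisfies

$$\mathbf E\,V(\pi)\le T\big(\tfrac12+(N'+1)\zeta\big).$$

On the other hand, correctness and Lemma 7 give $\mathbf E\,V(\pi)\ge\frac34\big(\frac34-o(1)\big)T$. For large $T$ it follows that $N'+1\ge1/(20\zeta)$.

Finally, $\zeta=O(T^{-gd/128})$ and $gd\ge n|S|/(8c_0)$. The theorem holds with $c=1/(2000c_0)$. □

## 7. CONCLUSION

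For time-homogeneous Dec-POMDPs of fixed size with bounded shared rewards, a near-optimal joint policy can be learned without communication from polynomially many episodes in the horizon. A best response to an arbitrary partner can require exponentially many. For $n\ge2$ and models above a constant minimum size, the worst-case degree of the polynomial lies between $cn|S|$ and $(n+1)(4|S|+2)$, while centralized training has degree at most $4|S|+2$. For large teams this confirms the suggestion in [3] that unseen partners change the dependence on the horizon.

The results are asymptotic. The constant $c$ is very small, the hard models have probabilities that depend on $T$, and the fitting and planning steps of our learner are exhaustive searches. It remains to find the exact leading constant, to decide whether the distributed and centralized degrees already differ for two agents, and to determine whether the factor $n$ persists when a local optimum is sufficient.
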